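\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]

\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\G{\mathbb{G}}
\def\1{\mathbf{1}}
\def\e{\mathbf{e}}
\def\Ac{\mathcal{A}}
\def\Cc{\mathcal{C}}
\def\Dc{\mathcal{D}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Kc{\mathcal{K}}
\def\Mc{\mathcal{M}}
\def\Sc{\mathcal{S}}
\def\Xc{\mathcal{X}}

\begin{document}
\title{The Size and Sign of the Information Price in a Default Model}
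\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how far apart the exponential indifference prices of a partially informed and a fully informed agent can be in the default model of Lim and Quenez, when the claim ranges over all bounded observable payoffs. This gap, the information price, is the difference between the values of the information without and with the claim. If the market price of risk, the ratio of jump size to volatility and the logarithm of the default intensity are bounded, the value of the information has a bound independent of the claim. If moreover this ratio is a nonzero constant and the hidden coefficients are driven by an exogenous factor, we find the best bound. It is the risk tolerance times the smallest superhedging price of the relative entropy of a causal kernel with respect to the posterior law of the factor. We compute it when only a constant market price of risk, or only a constant intensity, is hidden. In the second case it is given by a Chernoff divergence which involves no parameter of the stock, and we identify both end points of the range of the information price. They have opposite signs.
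\end{abstract}

\section{Introduction}

A basic problem in markets with asymmetric information is to put a price on the information itself. In an incomplete market the answer depends on what the investor already holds, since information serves to hedge as well as to speculate. Lim and Quenez \cite{LQ} consider a stock which jumps at a default time, and two agents with exponential utility. The insider knows the drift and the default intensity, while the classical agent sees only the stock and the default. They call \emph{information price} of a claim $\xi$ the difference $d(\xi)$ between the indifference prices of these agents, and express it through four backward stochastic differential equations. One has $d(\xi)=I(0)-I(\xi)$, where $I(\xi)$ is the fee that the holder of $\xi$ would pay to become an insider. In this paper, we let the claim vary. How large can $I(\xi)$ be? Can a large position make $d(\xi)$ large? Does $d(\xi)$ have a sign?

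The value of information for an investor without a claim is well understood. For the logarithmic utility it is an entropy; see Pikovsky and Karatzas \cite{PK} and Ankirchner \emph{et al.} \cite{ADI}. Its monetary value in complete markets is computed by Amendinger \emph{et al.} \cite{ABS} and by Chau \emph{et al.} \cite{CCF}, who also give bounds independent of the utility function. Brendle \cite{Bre} treats a hidden Gaussian drift. For continuous models, Acciaio \emph{et al.} \cite{ABZ} bound the value of information from above by the value of a causal transport problem.

The literature with claims mostly characterizes prices one claim at a time. Besides \cite{LQ}, we mention Mania and Santacroce \cite{MS} for the exponential utility under partial information, Ellanskaya and Vostrikova \cite{EV} for models with a random factor, and Ernst and Mostovyi \cite{EM} for marginal prices when signals about jumps are available. Taking the worst case over a class of decision problems is the idea behind Le Cam's deficiency \cite{LC}. We know of no earlier computation of this worst case over all claims in an incomplete continuous-time market.

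We first consider a general insider filtration. Under boundedness assumptions on the coefficients, including a positive lower bound on the intensity, the number $\kappa=\gamma\sup_\xi I(\xi)$ is finite, $\gamma$ being the risk aversion. Thus the two indifference prices stay within $\kappa/\gamma$ of each other, whatever the size of the position. The same constant bounds the fee of every agent whose absolute risk aversion is at least $\gamma$.

Our main result is an exact formula for $\kappa$. We assume for it that the hidden coefficients are driven by an exogenous process, which need not be Markov, and that the ratio of jump size to volatility is a nonzero constant. If $\Pi$ is the law of this process given all the observations, then
\[
\kappa=\min_{K\text{ causal}}\ \big\{\text{superhedging price of the claim } H(K|\Pi)\big\},
\]
where $H$ is the relative entropy. The difficulty is the lower bound. We use martingale measures under which default can occur only in many short time windows. The stock then acts as a pure default bet inside the windows and as a pure Brownian bet outside, so that in the limit one asset does the work of two. This device combines the chattering lemma of control theory \cite{ENJ} with the extreme intensities used by Eberlein and Jacod \cite{EJ} and Bellamy and Jeanblanc \cite{BJ} to find ranges of option prices.

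We then evaluate the formula when a single constant parameter is hidden. If it is the intensity, $\kappa$ is the Chernoff divergence of three posterior laws and $d$ takes both signs. If it is the market price of risk, $\kappa$ is the infimum of an explicit function of one real variable. The other extreme, $\inf_\xi I(\xi)$, is determined only in the first of these cases.

Section 2 presents the model and the question. Section 3 proves the uniform bound, and Section 4 the exact formula. Section 5 contains the explicit cases. Three proofs are deferred to the Appendix.

\section{The model}

We fix a horizon $T<\infty$ and a probability space $(\Omega,\Fc_T,\P)$ with a filtration $\F=(\Fc_t)_{t\le T}$ satisfying the usual conditions. It carries an $\F$-Brownian motion $W$ and a default time $\tau$ with values in $(0,T]\cup\{\infty\}$. We set $N_t=\1_{\tau\le t}$ and suppose that $N_t-\int_0^{t\wedge\tau}\lambda_s\,ds$ is an $\F$-martingale. The interest rate is zero and the stock follows
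\[
dS_t=S_{t^-}(\mu_t\,dt+\sigma_t\,dW_t+\beta_t\,dN_t),\qquad \sigma>0,\quad \beta>-1.
\]
We write
\[
\theta=\frac{\mu}{\sigma},\qquad b=\frac{\beta}{\sigma},\qquad Y_t=W_t+\int_0^t\theta_s\,ds,\qquad R_t=Y_t+\int_0^t b_s\,dN_s,
\]
so that $dS_t=S_{t^-}\sigma_t\,dR_t$. The insider uses $\F$. The classical agent uses the augmented filtration $\G=(\Gc_t)$ of $(Y,N)$. Under the conditions of \cite[Section 5]{LQ}, this is the filtration of the stock and the default. The following assumption is in force throughout.

\begin{Assumption}\label{A1}
The processes $\theta,\lambda$ are $\F$-predictable and $\sigma,\beta$ are $\G$-predictable. For some constants, $|\theta|\le\theta^*$, $|b|\le b^*$ and $0<\lambda_*\le\lambda\le\lambda^*$.
\end{Assumption}

A strategy $\phi$ holds the amount $\phi_t/\sigma_t$ in the stock, and its gain is $X^\phi=\int_0^T\phi_t\,dR_t$. Let $\Ac$ (resp.\ $\bar\Ac$) be the space of bounded $\F$-predictable (resp.\ $\G$-predictable) processes. For $\phi\in\Ac$, the variable $\sup_t|\int_0^t\phi\,dR|$ has exponential moments of all orders. For $\gamma>0$ and a claim $\xi\in L^\infty(\Gc_T)$, the certainty equivalents of the two agents are
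\[
v(\xi)=\sup_{\phi\in\Ac}-\frac1\gamma\log\E\big[e^{-\gamma(X^\phi+\xi)}\big],\qquad
\bar v(\xi)=\sup_{\phi\in\bar\Ac}-\frac1\gamma\log\E\big[e^{-\gamma(X^\phi+\xi)}\big].
\]
Strategies whose gain process is bounded from below give the same values (Remark \ref{adm}). The buying prices of $\xi$ are $p=v(\xi)-v(0)$ and $\bar p=\bar v(\xi)-\bar v(0)$.

\begin{Definition}
The value of the information for the holder of $\xi$ is $I(\xi)=v(\xi)-\bar v(\xi)\ge0$. The information price is $d(\xi)=\bar p-p=I(0)-I(\xi)$. We set
\[
\kappa=\gamma\sup_{\xi\in L^\infty(\Gc_T)}I(\xi).
\]
\end{Definition}

Replacing $(\phi,\xi)$ by $(\gamma\phi,\gamma\xi)$ shows that $\kappa$ does not depend on $\gamma$. We therefore take $\gamma=1$, except in the statements where $\gamma$ appears.

\section{A bound independent of the claim}

\subsection{Martingale measures}

We collect some classical facts on changes of measure, martingale representation and filtering (see \cite{JS,LS}). Let
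\begin{equation}\label{ell}
\ell=\int_0^T\theta_t\,dY_t-\frac12\int_0^T\theta_t^2\,dt+\int_0^T\log\lambda_t\,dN_t-\int_0^{\tau\wedge T}(\lambda_t-1)\,dt .
\end{equation}
Under the probability $\P_0=e^{-\ell}\cdot\P$, the process $Y$ is an $\F$-Brownian motion, $N_t-t\wedge\tau$ is an $\F$-martingale, and the two are independent. Every $(\P_0,\G)$-martingale is a stochastic integral with respect to this pair, and hence is a $(\P_0,\F)$-martingale. Let $\bar\P$ be the restriction of $\P$ to $\Gc_T$. Its density with respect to $\P_0$ is $e^{\tilde\ell}$, where $\tilde\ell$ is given by (\ref{ell}) with $\theta,\lambda$ replaced by their $(\P,\G)$-predictable projections $\tilde\theta,\tilde\lambda$.

For a bounded $\G$-predictable process $a\ge0$, let $\Q^a=Z^a\cdot\P_0$ on $\Gc_T$, where
\[
Z^a=\big(\1_{\tau>T}+a_\tau\1_{\tau\le T}\big)\exp\Big(-\int_0^{\tau\wedge T}b_ta_t\,dY_t-\int_0^{\tau\wedge T}\big(\tfrac12b_t^2a_t^2+a_t-1\big)dt\Big).
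\]
This is a probability, and $Z^a$ has moments of all orders, bounded in terms of $\|a\|_\infty$. In particular $H(\Q^a|\bar\P)<\infty$. Under $\Q^a$,
\[
B^a_t=Y_t+\int_0^{t\wedge\tau}b_sa_s\,ds\qquad\text{and}\qquad M^a_t=N_t-\int_0^{t\wedge\tau}a_s\,ds
\]
are a $\G$-Brownian motion and a $\G$-martingale, and $dR=dB^a+b\,dM^a$. If $a$ is deterministic, $B^a$ is independent of $\tau$.

Let $\Mc$ be the set of probabilities on $\Gc_T$, equivalent to $\bar\P$, under which $R$ is a $\G$-local martingale. By martingale representation, each of them has a density $Z^a$, with $a>0$ possibly unbounded. Let $\Mc_b\subset\Mc$ correspond to the processes $a$ which are bounded and bounded away from zero. This set is convex, since the intensity of a mixture is a pointwise convex combination of the intensities. Under $\Q^a\in\Mc_b$, the pair $(B^a,M^a)$ has the representation property in $\G$.

For a $\Gc_T$-measurable $h$ bounded from below, we set
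\[
\pi(h)=\sup_{\Q\in\Mc}\E_\Q[h].
\]
This is the superhedging price \cite{EQ,Kra}: if it is finite, then $\pi(h)+X^\psi\ge h$ for some $\G$-predictable $\psi$ whose gain process is bounded from below.

We call a process \emph{simple} if it has the form $\sum_ju_j\1_{(t_j,t_{j+1}]}$, where $t_j=jT2^{-n}$ for some $n$ and $u_j$ is a bounded Borel function of $(Y_{t_i},N_{t_i})_{i\le j}$. Every bounded predictable $a\ge0$ is a $dt\otimes d\P$-a.e.\ limit of uniformly bounded simple processes $a_k\ge0$, and then
\begin{equation}\label{Zconv}
Z^{a_k}\to Z^a\quad\text{in }L^q(\P_0)\text{ for all }q<\infty .
\end{equation}

\begin{Lemma}\label{Lpi}
We have $\pi(h)=\sup_{\Q\in\Mc_b}\E_\Q[h]=\sup\{\E_{\Q^a}[h]:a\ge0\text{ simple}\}$.
\end{Lemma}

\begin{proof}
We may suppose $h\ge0$. If $\Q^a\in\Mc$ or if $a$ is simple, the densities associated with $(a\wedge k)\vee k^{-1}$ converge in probability to $Z^a$. By Fatou's lemma, the supremum over $\Mc_b$ dominates the other two. The converse inequalities follow from $\Mc_b\subset\Mc$, and from (\ref{Zconv}) and Fatou's lemma.
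\end{proof}

We shall use the following form of the entropic duality of Csisz\'ar \cite{Csi}, Frittelli \cite{Fri} and Delbaen \emph{et al.} \cite{Six}.

\begin{Lemma}\label{Ldual}
Let $\P'$ be a probability and $\Xc$ a vector space of random variables having exponential moments of all orders under $\P'$. Then
\[
\sup_{X\in\Xc}-\log\E_{\P'}[e^{-X}]=\inf H(\Q|\P'),
\]
where the infimum is over the probabilities $\Q$ of finite entropy such that $\E_\Q[X]=0$ for all $X\in\Xc$. If it is finite, it has a unique minimizer. The minimizer is equivalent to $\P'$ as soon as one of the competitors is.
\end{Lemma}

\noindent A proof is recalled in Appendix \ref{appA}.

\medskip
Since there is only one default, $[R]_T\le T+(b^*)^2$. Hence, if $R$ is a local martingale under some $\Q\ll\P$, it is a square integrable martingale and bounded strategies have centered gains. We apply Lemma \ref{Ldual} with $\P'$ proportional to $e^{-\xi}\cdot\P$, noting that $Z^1\cdot\P_0$ is an equivalent competitor. This gives
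\begin{equation}\label{dual}
v(\xi)=\min_{\Q'}\big\{\E_{\Q'}[\xi]+H(\Q'|\P)\big\},\qquad
\bar v(\xi)=\min_{\Q}\big\{\E_{\Q}[\xi]+H(\Q|\bar\P)\big\}.
\end{equation}
Here $\Q'\ll\P$ (resp.\ $\Q\ll\bar\P$) runs over the probabilities under which $R$ is an $\F$-martingale (resp.\ a $\G$-martingale). The second minimizer belongs to $\Mc$, and we denote it by $\Q_\xi$.

\begin{Remark}\label{adm}
A gain process bounded from below is a supermartingale under the minimizer in (\ref{dual}). By the inequality $-\log\E[e^{-V}]\le\E_{\Q'}[V]+H(\Q'|\P)$, such strategies cannot do better than $v(\xi)$. Conversely, one can stop a bounded strategy when its gain leaves $[-n,n]$ and use dominated convergence. The two classes thus give the same value, and likewise in $\G$.
\end{Remark}

\subsection{The uniform bound}

\begin{Theorem}\label{T1}
Under Assumption \ref{A1}, we have $|d(\xi)|\le\kappa/\gamma$ for all $\xi\in L^\infty(\Gc_T)$, and
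\begin{equation}\label{bound}
\kappa\le\tfrac12(\theta^*)^2T+2b^*\theta^*+\log\frac{\lambda^*}{\lambda_*}+(\lambda^*-\lambda_*)T .
\end{equation}
\end{Theorem}

\begin{proof}
The first assertion holds because $I(0)$ and $I(\xi)$ lie in $[0,\kappa/\gamma]$. Let $Z$ be the $\G$-density process of $\Q_\xi$ with respect to $\P_0$, and let $\Q'=Z_T\cdot\P_0$ on $\Fc_T$. The processes $Z$ and $ZR$ are $\P_0$-martingales in $\G$, hence in $\F$. So $R$ is a $(\Q',\F)$-martingale. Moreover
\[
\log\frac{d\Q'}{d\P}=\log\frac{d\Q_\xi}{d\bar\P}+\tilde\ell-\ell .
\]
Using $dY=dR-b\,dN$, we get
\begin{multline*}
\tilde\ell-\ell=X^{\tilde\theta-\theta}+\frac12\int_0^T(\theta_t^2-\tilde\theta_t^2)\,dt\\
+\int_0^T\Big(b_t(\theta_t-\tilde\theta_t)+\log\frac{\tilde\lambda_t}{\lambda_t}\Big)dN_t+\int_0^{\tau\wedge T}(\lambda_t-\tilde\lambda_t)\,dt .
\end{multline*}
The first term is centered under $\Q'$. Since $N_T\le1$, the sum of the others is bounded by the right-hand side $c$ of (\ref{bound}). Thus $H(\Q'|\P)\le H(\Q_\xi|\bar\P)+c$, and (\ref{dual}) gives $v(\xi)\le\bar v(\xi)+c$.
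\end{proof}

The next lemma is the source of all our lower bounds on $\kappa$. For a random variable $X$, we define
\[
C(X)=-\log\E[e^{-X}\,|\,\Gc_T].
\]
Note that $|C(X)-C(X')|\le\eta$ whenever $|X-X'|\le\eta$ and $\eta$ is $\Gc_T$-measurable.

\begin{Lemma}\label{LC}
Let $\phi$ be an $\F$-predictable strategy which is bounded, or whose gain process is bounded from below. Then $\E_{\Q^a}[C(X^\phi)]\le\kappa$ for every bounded $\G$-predictable $a\ge0$.
\end{Lemma}

\begin{proof}
Write $C=C(X^\phi)$ and $\rho=d\Q^a/d\bar\P$. Since $\E[e^{-C}]<\infty$ and $\Q^a$ has finite entropy, $C^-$ and $\log\rho$ are $\Q^a$-integrable. Let $\xi_k$ be the truncation of $-C-\log\rho$ to $[-k,k]$. By the definition of $\kappa$, (\ref{dual}) and Remark \ref{adm},
\[
-\log\E[e^{-C-\xi_k}]=-\log\E[e^{-X^\phi-\xi_k}]\le v(\xi_k)\le\kappa+\E_{\Q^a}[\xi_k]+\E_{\Q^a}[\log\rho].
\]
The variables $e^{-C-\xi_k}$ converge to $\rho$ and are dominated by $\rho+e^{-C}$, so the left-hand side tends to $0$. The right-hand side tends to $\kappa-\E_{\Q^a}[C]$.
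\end{proof}

We say, following Pratt \cite{Pra}, that $U$ has risk aversion at least $\gamma$ if $U(x)=G(-e^{-\gamma x})$ for an increasing concave function $G$ on $(-\infty,0)$.

\begin{Corollary}
Consider the strategies whose gain process is bounded from below. For each $\F$-predictable strategy $\phi$ there is a $\G$-predictable strategy $\psi$ such that
\[
\E\big[U(X^\phi+\xi-\kappa/\gamma)\big]\le\E\big[U(X^\psi+\xi)\big]
\]
for all $U$ with risk aversion at least $\gamma$ and all $\Gc_T$-measurable $\xi$ bounded from below. No constant smaller than $\kappa/\gamma$ has this property.
\end{Corollary}

\begin{proof}
By Lemmas \ref{Lpi} and \ref{LC}, $\pi(C(X^\phi))\le\kappa$. Choose $\psi$ with $\kappa+X^\psi\ge C(X^\phi)$. Jensen's inequality for $G$ gives
\[
\E\big[U(X^\phi+\xi-\kappa)\,\big|\,\Gc_T\big]\le U\big(C(X^\phi)+\xi-\kappa\big)\le U(X^\psi+\xi).
\]
The last assertion follows by taking $U$ exponential.
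\end{proof}

\section{The hidden factor case}

We now determine $\kappa$. In this section and the next, we add the following assumption.

\begin{Assumption}\label{A2}
\leavevmode
\begin{itemize}
\item $b$ is a nonzero constant.
\item $(\Omega,\P_0)$ is the completed product of the canonical space of $(Y,N)$, with generic point $\omega$, and of a filtered probability space $(E,\Ec_T,(\Ec_t),\nu)$, with generic point $z$. The filtration $\F$ is the usual augmentation of $(\Gc_t\otimes\Ec_t)$.
\item $\lambda_t=\lambda_t(z)$ and $\theta_t=\theta^0_t(z)\1_{t\le\tau}+\theta^1_t(z)\1_{t>\tau}$, where $\lambda,\theta^0,\theta^1$ are bounded, $(\Ec_t)$-adapted and left-continuous with right limits.
\end{itemize}
\end{Assumption}

Under $\P$, the factor $z$ has law $\nu$ and is independent of $W$, and $\tau$ is a Cox time with intensity $\lambda(z)$. This covers unknown parameters and hidden Markov chains. By Bayes' formula, the law of $z$ given $\Gc_T$ is
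\[
\Pi(\omega,dz)=e^{\ell(\omega,z)-\tilde\ell(\omega)}\nu(dz),\qquad e^{\tilde\ell}=\int e^\ell\,d\nu .
\]

\begin{Definition}
A probability kernel $K(\omega,dz)=k(\omega,z)\nu(dz)$, with $k$ jointly measurable, is \emph{causal} if $K(\cdot,A)$ is $\Gc_t$-measurable for all $t$ and all $A\in\Ec_t$. We denote by $\Kc$ the set of causal kernels, and we put
\[
h^K(\omega)=H\big(K(\omega,\cdot)\,|\,\Pi(\omega,\cdot)\big),\qquad \Psi(\Q)=\inf_{K\in\Kc}\E_\Q[h^K].
\]
\end{Definition}

This is the notion of causality used in \cite{ABZ,Las}. The kernel $\Pi$ is usually not causal, because later observations revise the beliefs about earlier values of the factor. Our main result says that $\kappa$ is the cost of this defect.

\begin{Theorem}\label{T2}
Under Assumptions \ref{A1} and \ref{A2},
\[
\kappa=\min_{K\in\Kc}\pi(h^K)=\sup_{\Q\in\Mc_b}\Psi(\Q).
\]
\end{Theorem}

\subsection{Upper bound}

\begin{Proposition}\label{Pup}
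Let $K\in\Kc$, and let $R$ be a $\G$-martingale under $\Q\ll\bar\P$. Then
\[
v(\xi)\le\E_\Q[\xi]+H(\Q|\bar\P)+\E_\Q[h^K].
\]
In particular $I(\xi)\le\E_{\Q_\xi}[h^K]\le\pi(h^K)$.
\end{Proposition}

\begin{proof}
Let $\Q'=\Q\otimes K$. For $s<t$, $A'\in\Gc_s$ and $A\in\Ec_s$, causality gives
\[
\E_{\Q'}[\1_{A'}\1_A(R_t-R_s)]=\E_\Q[\1_{A'}K(\cdot,A)(R_t-R_s)]=0 .
\]
By a monotone class argument and right-continuity, $R$ is a $(\Q',\F)$-martingale. The chain rule gives $H(\Q'|\P)=H(\Q|\bar\P)+\E_\Q[h^K]$, and we conclude by (\ref{dual}).
\end{proof}

\subsection{Lower bound}

The insider has many martingale measures which are not of the form $\Q\otimes K$ with $K$ causal, since his risk-neutral intensity may depend on $z$. We must show that they do not lower the supremum over claims.

Let $\Sc$ be the vector space of processes $\sum_ju_j\1_{(t_j,t_{j+1}]}$ defined like simple processes, except that $u_j$ is now a bounded Borel$\,\otimes\,\Ec_{t_j}$-measurable function of $((Y_{t_i},N_{t_i})_{i\le j},z)$. For $u,w\in\Sc$, we set
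\[
\Gamma^a(u,w)=\int_0^Tu_t\,dB^a_t+\int_0^Tw_t\,dM^a_t .
\]
This is the gain of an insider who could trade the Brownian risk and the default risk separately. With the stock alone he must take $w=bu$. The key step is that Lemma \ref{LC} survives without this constraint.

\begin{Proposition}\label{Pchat}
For every bounded $\G$-predictable $a\ge0$ and all $u,w\in\Sc$,
\[
\E_{\Q^a}\big[C(\Gamma^a(u,w))\big]\le\kappa .
\]
\end{Proposition}

\noindent This proposition is proved in Appendix \ref{appB}.

\begin{Proposition}\label{Plow}
We have $\Psi(\Q)\le\kappa$ for every $\Q\in\Mc_b$.
\end{Proposition}

\begin{proof}
Let $\Q=\Q^a$ and $\P'=\Q\otimes\Pi$. Let $\Xc$ be the space of the variables $\Gamma+f$, where $\Gamma=\Gamma^a(u,w)$ with $u,w\in\Sc$, and $f\in L^\infty(\Gc_T)$ with $\E_\Q[f]=0$. Each of them is dominated by a multiple of $1+\sup_t|B^a_t|$, so it has all exponential moments under $\P'$. By Jensen's inequality and Proposition \ref{Pchat},
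\[
-\log\E_{\P'}[e^{-\Gamma-f}]=-\log\E_\Q[e^{-C(\Gamma)-f}]\le\E_\Q[C(\Gamma)]\le\kappa .
\]
Lemma \ref{Ldual} provides $\Q'$, with $H(\Q'|\P')\le\kappa$, under which all elements of $\Xc$ are centered. Taking $\Gamma=0$ shows that $\Q'=\Q$ on $\Gc_T$. Hence $\Q'=\Q\otimes K$ for a kernel $K$ having a density, and $\E_\Q[h^K]=H(\Q'|\P')\le\kappa$.

It remains to see that $K$ is causal. Let $A\in\Ec_t$, and let $u,w$ be simple processes vanishing on $[0,t]$. Then $\1_Au$ and $\1_Aw$ belong to $\Sc$, so
\[
\E_\Q\big[K(\cdot,A)\,\Gamma^a(u,w)\big]=\E_{\Q'}\big[\Gamma^a(\1_Au,\1_Aw)\big]=0 .
\]
By the representation property, these variables $\Gamma^a(u,w)$ are dense in the orthogonal complement of $L^2(\Gc_t,\Q)$ in $L^2(\Gc_T,\Q)$. Thus $K(\cdot,A)$ is $\Gc_t$-measurable.
\end{proof}

\begin{Lemma}\label{Lmm}
There exists $K\in\Kc$ such that $\pi(h^K)\le\sup_{\Q\in\Mc_b}\Psi(\Q)$.
\end{Lemma}

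\noindent This minimax statement is proved in Appendix \ref{appC}.

\begin{proof}[Proof of Theorem \ref{T2}]
With $K$ as in Lemma \ref{Lmm}, Propositions \ref{Pup} and \ref{Plow} give
\[
\kappa\le\inf_{K'\in\Kc}\pi(h^{K'})\le\pi(h^K)\le\sup_{\Q\in\Mc_b}\Psi(\Q)\le\kappa .\qedhere
\]
\end{proof}

\begin{Remark}
Suppose that the insider knows $z$ from the start, that is, $\Ec_t=\Ec_T$ for all $t$. Since $\Gc_0$ is trivial, a causal kernel is then a fixed probability $m\ll\nu$, and
\begin{equation}\label{static}
\kappa=\min_m\pi\big(H(m|\Pi)\big).
\end{equation}
In this case $\Psi(\Q)$ is the umlaut information of $\Q\otimes\Pi$. This quantity was introduced for channel coding by Girardi \emph{et al.} \cite{Uml}, as a variant of the lautum information of Palomar and Verd\'u \cite{PV}.
\end{Remark}

\section{Explicit formulas}

\subsection{Hidden default intensity}

Suppose that $\theta$ is a known constant. Then $\Pi=\Pi_\tau$, where
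\[
\Pi_t(dz)\propto\lambda_t(z)e^{-\int_0^t\lambda_s(z)ds}\nu(dz)\quad(0\le t\le T),\qquad
\Pi_\infty(dz)\propto e^{-\int_0^T\lambda_s(z)ds}\nu(dz).
\]
For $\Q^a\in\Mc$, we denote by $\hat a_t=\E_{\Q^a}[a_t\,|\,\tau\ge t]$ the hazard rate of $\tau$ under $\Q^a$.

The stock is the only means of exploiting the information. Nevertheless its parameters play no role in $\kappa$.

\begin{Proposition}
If $\theta$ is a known constant, $\kappa$ depends neither on $\theta$ nor on $b\ne0$.
\end{Proposition}

\begin{proof}
Let $\Kc_0$ be the set of causal kernels which depend on $\omega$ only through $\tau$, and let $\Psi_0(\Q)=\inf_{K\in\Kc_0}\E_\Q[h^K]$. This number depends only on the law of $\tau$ under $\Q$. Hence $\Psi(\Q^a)\le\Psi_0(\Q^a)=\Psi_0(\Q^{\hat a})$ for $\Q^a\in\Mc_b$.

Now let $a$ be deterministic and $K\in\Kc$, and put $K'=\E_{\Q^a}[K\,|\,\tau]$. The filtration $\G$ is generated by the independent processes $B^a$ and $N$, so $K'\in\Kc_0$. By convexity, $\E_{\Q^a}[h^{K'}]\le\E_{\Q^a}[h^K]$. Thus $\Psi(\Q^a)=\Psi_0(\Q^a)$.

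By Theorem \ref{T2}, $\kappa$ is the supremum of $\Psi_0(\Q^a)$ over the deterministic $a$ which are bounded and bounded away from zero. This involves neither $\theta$ nor $b$.
\end{proof}

\begin{Theorem}\label{T3}
Suppose that $\theta$ is a known constant and that $\lambda_t(z)=z$, where $\nu$ is a law on $E=[\lambda_*,\lambda^*]$ which is not a Dirac mass. Let $p_i=d\Pi_i/d\nu$.
\begin{enumerate}
\item[(i)] With $s=(s_0,s_T,s_\infty)$ running over the probability vectors,
\begin{equation}\label{chernoff}
\kappa=\min_m\max_{i\in\{0,T,\infty\}}H(m|\Pi_i)=-\min_s\log\int p_0^{s_0}\,p_T^{s_T}\,p_\infty^{s_\infty}\,d\nu .
\end{equation}
If $\nu$ is carried by two points, the index $T$ can be dropped, and $\kappa$ is the Chernoff information between $\Pi_0$ and $\Pi_\infty$.
\item[(ii)] The set $\{d(\xi):\xi\in L^\infty(\Gc_T)\}$ is an interval with end points
\[
I(0)-\kappa/\gamma<0\qquad\text{and}\qquad I(0)>0 .
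\]
The upper end point is the limit of $d(qN_T)$ as $q\to+\infty$.
\end{enumerate}
\end{Theorem}

The last term of (\ref{chernoff}) is the multivariate Chernoff divergence, which appears as an error exponent in the work of Mishra \emph{et al.} \cite{MNW}.

\begin{proof}
Let $\bar z(t)$ be the mean of $\Pi_t$. It is strictly decreasing on $[0,T]\cup\{\infty\}$: its derivative on $[0,T]$ is minus a variance, and $\Pi_T$ is the size-biased version of $\Pi_\infty$.

(i) We use (\ref{static}), where only the laws $m$ with $H(m|\nu)<\infty$ matter. For $t\le T$,
\[
H(m|\Pi_t)=H(m|\nu)+\int(tz-\log z)\,m(dz)+\log\int ze^{-tz}\nu(dz),
\]
which is continuous and strictly convex in $t$. A deterministic simple intensity can concentrate $\tau$ near any point of $[0,T]$, or at $\infty$. By Lemma \ref{Lpi},
\[
\pi\big(H(m|\Pi_\tau)\big)=\sup_{t\in[0,T]\cup\{\infty\}}H(m|\Pi_t)=\max_{i\in\{0,T,\infty\}}H(m|\Pi_i).
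\]
This proves the first equality. Put $g(s)=-\log\int\prod_ip_i^{s_i}d\nu$ and $m_s=e^{g(s)}\prod_ip_i^{s_i}\cdot\nu$. Then
\[
\sum_is_iH(m|\Pi_i)=g(s)+H(m|m_s),
\]
so $\kappa\ge\max g$. Moreover $\partial_ig(s)=H(m_s|\Pi_i)-H(m_s|\nu)$. At a maximizer $s$ of $g$, every index with $s_i>0$ therefore maximizes $H(m_s|\Pi_i)$. Hence $\max_iH(m_s|\Pi_i)=g(s)$, which proves the second equality.

If $\nu$ is carried by two points, the monotonicity of $\bar z$ shows that $\Pi_T$ is a mixture of $\Pi_0$ and $\Pi_\infty$. It can be dropped by convexity of $H(m|\cdot)$.

(ii) The map $I$ is continuous on $L^\infty$, so its range is an interval, with supremum $\kappa$. It suffices to prove that $I(0)<\kappa$, that $I(qN_T)\to0$ and that $I(0)>0$.

\emph{Step 1.} Let $m$ be optimal in (\ref{chernoff}). By strict convexity, $H(m|\Pi_\tau)<\kappa$ on $\{0<\tau<T\}$. Since $\Q_\xi$ is equivalent to $\bar\P$, Proposition \ref{Pup} gives $I(\xi)<\kappa$ for every bounded $\xi$.

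\emph{Step 2.} For $a=0$, the process $Y$ is a Brownian motion and $\tau=\infty$ under $\Q^a$. Under $\P$, $Y$ and $\tau$ are independent. Proposition \ref{Pup}, applied with this measure and $K=\Pi_\infty$, gives
\[
v(qN_T)\le\tfrac12\theta^2T-\log\P(\tau=\infty).
\]
The strategy $\phi=\theta$ gives $\bar v(qN_T)\ge-\log\E[e^{-\theta R_T-qN_T}]$, and this converges to the same number as $q\to+\infty$. So $I(qN_T)\to0$.

\emph{Step 3.} Let $\Q=\Q^a\in\Mc$ be the minimizer for $\bar v(0)$. The process $\tilde\lambda$ is deterministic up to time $\tau$, and Girsanov's theorem gives
\[
H(\Q^a|\bar\P)=\frac{\theta^2T}2+\E_{\Q^a}\int_0^{\tau\wedge T}\Big(\theta ba_t+\frac{b^2a_t^2}2+a_t\log\frac{a_t}{\tilde\lambda_t}-a_t+\tilde\lambda_t\Big)dt .
\]
This is finite and $\Q(\tau=\infty)>0$, so $\hat a\in L^2(0,T)$. Thus $Z^{\hat a}$ defines an element of $\Mc$, under which $\tau$ has the same law as under $\Q$. By Jensen's inequality its entropy is not larger. By uniqueness of the minimizer, we may take $a=\hat a$.

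Suppose that $I(0)=0$, and let $\Q'$ be the minimizer for $v(0)$. Its restriction to $\Gc_T$ is a competitor for $\bar v(0)$. By the chain rule for the entropy, the equality $v(0)=\bar v(0)$ forces $\Q'=\Q\otimes\Pi$. The strategy $\phi=z$ belongs to $\Ac$, and $B^a$ is independent of $\tau$ under $\Q$. Hence
\[
0=\E_{\Q'}[zR_T]=\E_\Q[\bar z(\tau)R_T]=b\,\E_\Q[\bar z(\tau)M^a_T].
\]
But $M^a_T$ is centered, and both $M^a_T$ and $\bar z(\tau)$ are strictly decreasing functions of the nondegenerate variable $\tau$. The last expectation is therefore positive, a contradiction.
\end{proof}

\begin{Remark}
The logarithmic dependence on $\lambda_*$ in (\ref{bound}) cannot be avoided. Take $\theta=0$, and let $z$ be uniform on $\{1,2\}$ and known to the insider. Let $\lambda_t(1)$ equal $1$ on $[0,T/2]$ and $\varepsilon$ afterwards, and let $\lambda_t(2)=1+\varepsilon-\lambda_t(1)$. Then $\Pi_0\propto(1,\varepsilon)$ and $\Pi_T\propto(\varepsilon,1)$. Concentrating $\tau$ near $0$ and near $T$ in (\ref{static}), we get
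\[
\kappa\ge\min_m\tfrac12\big(H(m|\Pi_0)+H(m|\Pi_T)\big)=\log\frac{1+\varepsilon}{2\sqrt\varepsilon}.
\]
\end{Remark}

\subsection{Hidden drift}

Suppose now that $\lambda$ is a known constant and that $\theta_t=z$, where $\nu$ is a law on $E=[-\theta^*,\theta^*]$ which is not a Dirac mass. Set
\[
F(y)=\log\int e^{zy-z^2T/2}\nu(dz),\qquad \Pi^y(dz)=e^{zy-z^2T/2-F(y)}\nu(dz).
\]
Then $\Pi=\Pi^{Y_T}$. We also set
\[
D(x,y)=H(\Pi^x|\Pi^y)=F(y)-F(x)-F'(x)(y-x).
\]

\begin{Theorem}\label{T4}
In this model, with $B_T$ a centered Gaussian variable of variance $T$,
\[
\kappa=\inf_{x\in\R}\E\Big[\max\Big\{D(x,B_T),\ \int_0^\infty D(x,B_T-br)\,e^{-r}dr\Big\}\Big].
\]
\end{Theorem}

\begin{proof}
If $m$ has mean $F'(x)$, then $H(m|\Pi^y)=H(m|\Pi^x)+D(x,y)$, so $\Pi^x$ does at least as well as $m$ in (\ref{static}). The range of $F'$ is the interior of the convex hull of the support of $\nu$. For any $m\ll\nu$, it contains the mean of $(1-\varepsilon)m+\varepsilon\nu$. The map $m\mapsto\pi(H(m|\Pi))$ is convex. It is finite at $\nu$, since $F$ is Lipschitz and $\E_\Q|Y_T|$ is bounded over $\Mc$. Letting $\varepsilon\to0$, we obtain
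\[
\kappa=\inf_x\pi\big(D(x,Y_T)\big).
\]

Fix $x$. The function $g=D(x,\cdot)$ is smooth, convex, Lipschitz and nonnegative. Let $\e$ be a standard exponential variable and $\hat g(y)=\max\{g(y),\E[g(y-b\e)]\}$. We have to show that $\pi(g(Y_T))=\E[\hat g(B_T)]$. Observe that
\[
\frac{d}{dr}\E\big[g(y-b(r\wedge\e))\big]=e^{-r}\frac{d}{dr}g(y-br),
\]
and that the last derivative is nondecreasing in $r$. So the supremum of $\E[g(y-b(r\wedge\e))]$ over $r\in[0,\infty]$ is reached at an end point, and equals $\hat g(y)$.

Let $a$ be simple. By the representation (\ref{coupling}) of Appendix \ref{appB}, $Y_T$ has under $\Q^a$ the law of $B_T-b(\Lambda_T\wedge\e)$, where $\Lambda_T\ge0$ is a function of a Brownian motion $B$ independent of $\e$. Conditioning on $B$ and using Lemma \ref{Lpi}, we get $\pi(g(Y_T))\le\E[\hat g(B_T)]$.

Conversely, let $O=\{\hat g>g\}$, $\delta=T2^{-k}$ and $a=k\delta^{-1}\1_O(Y_{T-\delta})\1_{(T-\delta,T]}$. Then $\Lambda_T=k\1_O(B_{T-\delta})$. Since $g$ is Lipschitz, $\E_{\Q^a}[g(Y_T)]$ differs from $\E[\hat g(B_{T-\delta})]$ by at most a constant times $\sqrt\delta+e^{-k}$. It remains to let $k\to\infty$.
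\end{proof}

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Proof of Lemma \ref{Ldual}}\label{appA}

Let $c\ge0$ be the supremum. The inequality $-\log\E_{\P'}[e^{-X}]\le\E_\Q[X]+H(\Q|\P')$ shows that $c$ is at most the infimum. Suppose $c<\infty$. The set $\Dc=\{\Q:H(\Q|\P')\le c\}$ is weakly compact in $L^1(\P')$. For $X\in\Xc$, the map $\Q\mapsto\E_\Q[X]$ is continuous on $\Dc$. Indeed,
\[
\E_\Q\big[|X|\1_{|X|>k}\big]\le t^{-1}\Big(c+\log\E_{\P'}\big[e^{t|X|\1_{|X|>k}}\big]\Big),
\]
and this is uniformly small if we choose first $t$ and then $k$ large.

Let $X=(X_1,\dots,X_r)\in\Xc^r$, $\varepsilon>0$ and $g(x)=-\log\E_{\P'}[e^{-x\cdot X}]$. Since $g\le c$ and $g(0)=0$, the function $g(x)-\varepsilon|x|^2/2$ has a maximizer $x$, and $\varepsilon|x|^2\le2c$. The probability $\Q=e^{g(x)-x\cdot X}\cdot\P'$ satisfies $\E_\Q[X]=\nabla g(x)=\varepsilon x$. Hence
\[
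|\E_\Q[X]|\le\sqrt{2c\varepsilon},\qquad H(\Q|\P')=g(x)-\varepsilon|x|^2\le c .
\]
By compactness, some $\Q\in\Dc$ makes every element of $\Xc$ centered. It is a minimizer, and it is unique by strict convexity. Finally, suppose that it is not equivalent to $\P'$ while a competitor $\Q'$ is. Then $t\mapsto H((1-t)\Q+t\Q'|\P')$ has derivative $-\infty$ at $0$, which is impossible.

\section{Proof of Proposition \ref{Pchat}}\label{appB}

We fix $u,w\in\Sc$ and write $\Gamma^a=\Gamma^a(u,w)$. Constants $c$ may depend on $u,w,\|a\|_\infty$ and the model, but not on $k$, $n$ or $z$.

\medskip
\emph{Step 1: reduction to a simple intensity.} Let $a_k$ be as in (\ref{Zconv}). We have
\[
|C(\Gamma^{a_k})-C(\Gamma^a)|\le c\int_0^T|a_k-a|\,dt,\qquad |C(\Gamma^a)|\le c\big(1+\sup_t|Y_t|\big).
\]
With (\ref{Zconv}), this gives $\E_{\Q^{a_k}}[C(\Gamma^{a_k})]\to\E_{\Q^a}[C(\Gamma^a)]$. We may therefore suppose that $a$ is simple, and that $a,u,w$ are defined on the same grid $t_j=jT2^{-n_0}$. From now on $c$ may also depend on $n_0$.

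\medskip
\emph{Step 2: short default windows.} For $n>n_0$, set
\[
A_n=\bigcup_{i<2^n}\big(iT2^{-n},\,(i+\tfrac1n)T2^{-n}\big],\qquad a^n=na\1_{A_n},\qquad \phi^n=u\1_{A_n^c}+\frac wb\1_{A_n}.
\]
The set $A_n$ has length $T/n$, and $\phi^n\in\Ac$. Under $\Q^{a^n}$, the measure $dM^{a^n}$ is carried by $A_n$. Since $dR=dB^{a^n}+b\,dM^{a^n}$, we have, $\Q^{a^n}$-a.s.\ and for all $z$,
\[
X^{\phi^n}=\Gamma^{a^n}+\int_0^T\Big(\frac{w_t}b-u_t\Big)\1_{A_n}(t)\,dB^{a^n}_t .
\]
The last integral is bounded in absolute value by the $\Gc_T$-measurable variable
\[
\eta_n=c\sum_{j<2^{n_0}}\Big|\int_{t_j}^{t_{j+1}}\1_{A_n}(t)\,dB^{a^n}_t\Big|,
\]
and $\E_{\Q^{a^n}}[\eta_n]\le c/\sqrt n$. Lemma \ref{LC} gives
\begin{equation}\label{approx}
\E_{\Q^{a^n}}\big[C(\Gamma^{a^n})\big]\le\kappa+c/\sqrt n .
\end{equation}
It remains to show that the left-hand side converges to $\E_{\Q^a}[C(\Gamma^a)]$.

\medskip
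\emph{Step 3: a coupling.} On an auxiliary space, take a Brownian motion $B$, a standard exponential variable $\e$ and a variable $z$ of law $\nu$, all independent. We define $\alpha$ and $\Lambda_t=\int_0^t\alpha_s\,ds$ by induction on $j$. On $(t_j,t_{j+1}]$, $\alpha$ is the value taken by $a$ when $(Y_{t_i},N_{t_i})=(B_{t_i}-b\Lambda_{t_i},0)$ for $i\le j$. Thus $\Lambda$ is a function of $B$.

Put $\Lambda^n_t=\int_0^tn\alpha_s\1_{A_n}(s)\,ds$, $\Lambda^\infty=\Lambda$ and $a^\infty=a$. Note that $\Lambda^n=\Lambda$ at all multiples of $T2^{-n}$. For $n_0<n\le\infty$, define
\begin{equation}\label{coupling}
Y^n_t=B_t-b(\Lambda^n_t\wedge\e),\qquad N^n_t=\1_{\Lambda^n_t\ge\e},\qquad \tau^n=\inf\{t\le T:\Lambda^n_t\ge\e\}.
\end{equation}
The pair $(Y^n,N^n)$ has law $\Q^{a^n}$. Indeed, condition on the path up to $t_j$. On survival, both laws prescribe on $(t_j,t_{j+1}]$ the same deterministic hazard rate $a^n$, an independent Brownian motion, and the drift $-ba^n$ until default. After default, both prescribe a Brownian motion.

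Along the path $(Y^n,N^n)$, we have $B^{a^n}=B$ and $M^{a^n}=N^n-\Lambda^n\wedge\e$. At the times $t_j$, none of the processes $Y^n$, $N^n$, $B^{a^n}$, $M^{a^n}$ depends on $n$. So $\Gamma^{a^n}$ is represented by one random variable $\Gamma$ for all $n\le\infty$, and $|\Gamma|\le c(1+\sup_t|B_t|)$. Consequently $C(\Gamma^{a^n})$ is represented by
\[
C_n=\log\int e^{\ell^n}d\nu-\log\int e^{\ell^n-\Gamma}d\nu,
\]
where $\ell^n$ is (\ref{ell}) evaluated along $(Y^n,N^n,z)$. This is well defined because $\Q^{a^n}\otimes\nu\ll\P_0$.

\medskip
\emph{Step 4: passage to the limit.} Let $J^i=\int\theta^i\,dB$ for $i=0,1$, and $s_n=\tau^n\wedge T$. Then
\begin{multline*}
\ell^n=J^0_{s_n}+J^1_T-J^1_{s_n}-b\int_0^T\theta^0_t\,d(\Lambda^n_t\wedge\e)-\frac12\int_0^{s_n}(\theta^0_t)^2dt-\frac12\int_{s_n}^T(\theta^1_t)^2dt\\
+\1_{\Lambda_T\ge\e}\log\lambda_{s_n}-\int_0^{s_n}(\lambda_t-1)\,dt .
\end{multline*}
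The times $\tau^n$ and $\tau^\infty$ are both infinite or differ by at most $T2^{-n}$. The measures $d(\Lambda^n\wedge\e)$ have mass at most $T\|a\|_\infty$ and converge weakly to the atomless measure $d(\Lambda\wedge\e)$. The paths of $\theta^0$ and $\lambda$ have countably many discontinuities. Finally, $\tau^\infty$ is independent of $z$ and has no atom in $[0,T]$. It follows that $\ell^n\to\ell^\infty$ a.s.

Moreover $|\ell^n|\le L:=c+\sup_t|J^0_t|+2\sup_t|J^1_t|$, and $e^L$ is integrable. For almost every $(B,\e)$, we thus have $\int e^Ld\nu<\infty$, and dominated convergence in $z$ gives $C_n\to C_\infty$. Since $|C_n|\le c(1+\sup_t|B_t|)$, the expectations converge as well. Letting $n\to\infty$ in (\ref{approx}) ends the proof.

\section{Proof of Lemma \ref{Lmm}}\label{appC}

Let $c=\sup_{\Mc_b}\Psi$, which is finite by Proposition \ref{Plow}. Take $\Q_1,\dots,\Q_r\in\Mc_b$ and $\varepsilon\in(0,1)$, and set
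\[
\Cc=\big\{x\in\R^r:\text{ for some }K\in\Kc,\ \E_{\Q_i}[h^K]\le x_i\text{ for all }i\big\}.
\]
This set is convex, contained in $\R^r_+$ and stable under addition of $\R^r_+$. It is not empty, because $\Psi$ is finite at the average of the $\Q_i$.

Suppose that $(c+\varepsilon,\dots,c+\varepsilon)\notin\Cc$. By separation, there is a probability vector $q$ with $q\cdot x\ge c+\varepsilon$ on $\Cc$. For small $\delta>0$, the weights $q'_i=(1-\delta)q_i+\delta/r$ are positive, and so
\[
\Psi\Big(\sum_iq'_i\Q_i\Big)=\inf_{x\in\Cc}q'\cdot x\ge(1-\delta)(c+\varepsilon)>c .
\]
This contradicts the convexity of $\Mc_b$. Hence the sets
\[
\Kc(\Q,\varepsilon)=\{K\in\Kc:\E_\Q[h^K]\le c+\varepsilon\},\qquad \Q\in\Mc_b,\quad \varepsilon\in(0,1),
\]
have the finite intersection property.

Fix $\Q_*\in\Mc_b$, put $\P'=\Q_*\otimes\Pi$, and identify $K$ with $\rho=dK/d\Pi\in L^1(\P')$. The set $\Kc$ is convex. It is closed, since convergence of $\rho$ in $L^1(\P')$ implies convergence of each $K(\cdot,A)$ in $L^1(\Q_*)$. We have
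\[
\E_\Q[h^K]=\E_{\P'}\Big[\frac{d\Q}{d\Q_*}\,(\rho\log\rho-\rho+1)\Big],
\]
with a nonnegative integrand which is convex in $\rho$. By Fatou's lemma, each convex set $\Kc(\Q,\varepsilon)$ is closed, hence weakly closed. The set $\Kc(\Q_*,1/2)$ is uniformly integrable, hence weakly compact. All these sets therefore have a common element $K$, and Lemma \ref{Lpi} gives $\pi(h^K)\le c$.

\begin{thebibliography}{99}

\bibitem{ABZ} Acciaio B., Backhoff-Veraguas J. and Zalashko A. (2020): Causal optimal transport and its links to enlargement of filtrations and continuous-time stochastic optimization, \emph{Stochastic Process. Appl.}, 130. arXiv:1611.02610.

\bibitem{ABS} Amendinger J., Becherer D. and Schweizer M. (2003): A monetary value for initial information in portfolio optimization, \emph{Finance Stoch.}, 7, 29--46.

\bibitem{ADI} Ankirchner S., Dereich S. and Imkeller P. (2006): The Shannon information of filtrations and the additional logarithmic utility of insiders, \emph{Ann. Probab.}, 34.

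\bibitem{BJ} Bellamy N. and Jeanblanc M. (2000): Incompleteness of markets driven by a mixed diffusion, \emph{Finance Stoch.}, 4.

\bibitem{Bre} Brendle S. (2006): Portfolio selection under incomplete information, \emph{Stochastic Process. Appl.}, 116.

\bibitem{CCF} Chau H.N., Cosso A. and Fontana C. (2020): The value of informational arbitrage, \emph{Finance Stoch.}, 24. arXiv:1804.00442.

\bibitem{Csi} Csisz\'ar I. (1975): $I$-divergence geometry of probability distributions and minimization problems, \emph{Ann. Probab.}, 3.

\bibitem{Six} Delbaen F., Grandits P., Rheinl\"ander T., Samperi D., Schweizer M. and Stricker C. (2002): Exponential hedging and entropic penalties, \emph{Math. Finance}, 12.

\bibitem{EJ} Eberlein E. and Jacod J. (1997): On the range of options prices, \emph{Finance Stoch.}, 1.

\bibitem{ENJ} El Karoui N., Nguyen D. and Jeanblanc-Picqu\'e M. (1987): Compactification methods in the control of degenerate diffusions: existence of an optimal control, \emph{Stochastics}, 20.

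\bibitem{EQ} El Karoui N. and Quenez M.-C. (1995): Dynamic programming and pricing of contingent claims in an incomplete market, \emph{SIAM J. Control Optim.}, 33.

\bibitem{EV} Ellanskaya A. and Vostrikova L. (2013): Utility maximisation and utility indifference price for exponential semi-martingale models with random factor, arXiv:1303.1134.

\bibitem{EM} Ernst P.A. and Mostovyi O. (2025): The value of partial information, arXiv:2505.08943.

\bibitem{Fri} Frittelli M. (2000): The minimal entropy martingale measure and the valuation problem in incomplete markets, \emph{Math. Finance}, 10.

\bibitem{Uml} Girardi F., Oufkir A., Regula B., Tomamichel M., Berta M. and Lami L. (2025): Umlaut information, arXiv:2503.18910.

\bibitem{JS} Jacod J. and Shiryaev A.N. (2003): \emph{Limit Theorems for Stochastic Processes}, 2nd edition, Springer.

\bibitem{Kra} Kramkov D. (1996): Optional decomposition of supermartingales and hedging contingent claims in incomplete security markets, \emph{Probab. Theory Related Fields}, 105.

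\bibitem{Las} Lassalle R. (2018): Causal transport plans and their Monge--Kantorovich problems, \emph{Stoch. Anal. Appl.}, 36.

\bibitem{LC} Le Cam L. (1964): Sufficiency and approximate sufficiency, \emph{Ann. Math. Statist.}, 35.

\bibitem{LQ} Lim T. and Quenez M.-C. (2015): Portfolio optimization in a default model under full/partial information, \emph{Probab. Engrg. Inform. Sci.}, 29. Section numbers refer to the arXiv preprint.

\bibitem{LS} Liptser R.S. and Shiryaev A.N. (2001): \emph{Statistics of Random Processes I, II}, 2nd edition, Springer.

\bibitem{MS} Mania M. and Santacroce M. (2010): Exponential utility maximization under partial information, \emph{Finance Stoch.}, 14.

\bibitem{MNW} Mishra H.K., Nussbaum M. and Wilde M.M. (2023): On the optimal error exponents for classical and quantum antidistinguishability, arXiv:2309.03723.

\bibitem{PV} Palomar D.P. and Verd\'u S. (2008): Lautum information, \emph{IEEE Trans. Inform. Theory}, 54.

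\bibitem{PK} Pikovsky I. and Karatzas I. (1996): Anticipative portfolio optimization, \emph{Adv. in Appl. Probab.}, 28.

\bibitem{Pra} Pratt J.W. (1964): Risk aversion in the small and in the large, \emph{Econometrica}, 32.

\end{thebibliography}

\end{document}
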